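\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,natbib,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pb}{\bar p}
\newcommand{\err}{\mathcal{E}}

\title{Scale-time Equivalence up to a Critical Width\\ in a Model of Feature Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a small network trained for longer replace a large one? Boopathy and Fiete proposed that performance depends on model size and training time only through their product. In their theorem, however, size acts as a learning rate, and the small model catches up simply by taking larger steps. We prove a scale-time equivalence that involves feature learning and survives learning rate tuning. Our network has $p$ Hermite neurons of even degree $k\ge4$ on a shared linear layer of width $r$. It learns a Gaussian single-index target in dimension $d$ by one-pass normalized SGD on the correlation loss. We assume that $r$, $d/r$ and $p/r$ grow polynomially in $d$. The second layer is frozen, or it is trained and $p$ is at most a small power of $d$. We show that the number of steps needed to generalize is
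\[
(\tau_*+o(1))\;r\,d^{k-1}\Big(\frac1p+\frac1{p_c}\Big),\qquad p_c\sim\frac{r^{k/2}}{(k-1)!!},
\]
where $\tau_*$ is the blow-up time of a scalar differential equation that does not involve the model size. Below the \emph{critical width} $p_c$, doubling the width halves the training time. Far above it, width no longer helps. We also find the critical learning rate, and the optimal value of $\tau_*$ over all deterministic schedules bounded by a constant multiple of that rate.
\end{abstract}

\section{Introduction}

A compute budget can be spent on a larger model or on a longer run. \citet{boopathy} proposed that the two are interchangeable and named this \emph{scale-time equivalence}. If it holds, small models can stand in for large ones, and cheap runs can forecast expensive ones. They proved it for gradient flow in a random $p$-dimensional subspace of a fixed model. They also tested it on vision networks, by measuring the first time at which the test error crosses a threshold.

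Their theorem leaves open whether scale is a resource at all. In the random subspace model, $p$ multiplies a fixed kernel, so it has the same effect as the learning rate. For gradient descent on a quadratic loss, the largest stable step then falls like $1/p$, and the advantage of the large model disappears when both models are tuned. The experiments use the same learning rate at all widths, so they do not settle the matter. Work on feature learning has even suggested a negative answer: in two-layer networks with standard initialization, extra width was found to shorten the search for a hidden feature very little \citep{barak,arnaboldi}.

We ask whether width and time can be exactly interchangeable when a feature must be learned and each width is tuned separately, and where such an equivalence ends. We answer both questions for a network whose neurons read a shared linear embedding. The contributions are as follows:
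\begin{itemize}
\item For Hermite neurons of even degree $k\ge4$, trained by one-pass SGD on the correlation loss, we prove that the alignment with the hidden feature follows a single curve across a polynomial range of widths. This gives the time to generalize with its exact leading constant (Theorem~\ref{main}). The second layer is frozen in the full range and may be trained in a smaller one.
\item We identify a critical width $p_c$. Training time is proportional to $1+p_c/p$, so scale-time equivalence holds for $p\ll p_c$ and fails for $p\gg p_c$.
\item We show that below $p_c$ the critical learning rate does not depend on width. No deterministic schedule bounded by a constant multiple of this rate changes the law, and we compute the best constant such schedules can achieve (Corollary~\ref{tune}).
\item With a frozen second layer and the best shape in our range, $N$ weights give a speed-up of order $N^{(k-2)/(k+2)}$ over the single-neuron time $d^{k-1}$, for a polynomial range of $N$ (Corollary~\ref{count}).
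\end{itemize}

\section{Related work}

\subsection{Trade-offs between scale and time}
Joint laws in size and time are well developed for fixed random features \citep{bordelon,paquette}. For feature learning, \citet{barak} observed no proportional speed-up from width on sparse parities. \citet{arnaboldi} found that width improves the escape time in phase retrieval only by a constant factor. \citet{edelman} proved a statistical query lower bound for parities that involves the product of size and time. They also traded width for data using sparse initialization, where width raises the chance of drawing a lucky neuron. Our speed-up comes from all neurons jointly, and our upper and lower bounds agree in the leading constant. The form $1+p_c/p$, and the name critical width, follow the critical batch size of \citet{mccandlish}.

\subsection{Learning a hidden direction}
Suppose the first nonzero Hermite coefficient of a single-index target has degree $k\ge3$. Online SGD on one neuron then takes $d^{k-1}$ steps, up to logarithms \citep{bagj21}; see \citet{barzilai} for related lower bounds. Rotation-invariant kernel methods need about $d^k$ samples \citep{ghorbani}. \citet{damian23} reached about $d^{k/2}$ by smoothing the loss, which matches the correlational query bound \citep{damian22}. \citet{chen25} use random weight perturbations for a similar purpose.

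Two works on tensor PCA are closest to our mechanism. \citet{biroli} average gradients over replicas that are redrawn at every step. They argue heuristically that the benefit grows with the number of replicas and then saturates. That idea is theirs. We prove an exact law of this kind for one network whose neurons are drawn once. \citet{ding} reach about $d^{k/2}$ for even $k$ with a $d\times d$ matrix parameter, which corresponds roughly to $r=d$ and $p=\infty$ below. The exponent $k/2$ at one end of our range is therefore not new. Our subject is the dependence on finite width.

In the proof we use a leave-one-out coupling in the style of \citet{chen19}. A noise correction to the limiting dynamics at the critical step size also appears in \citet{bagj22}.

\section{Scale-time equivalence with feature learning}

\subsection{Shared embedding model}
Fix an even integer $k\ge4$, and let $h_k$ be the degree-$k$ Hermite polynomial with unit Gaussian variance. Inputs are $x\sim N(0,I_d)$. The label $y$ depends on $x$ only through $\xi=\langle u,x\rangle$, for an unknown unit vector $u$. Precisely, $(\xi,y)$ is independent of $x-\xi u$ and its law does not depend on $d$. We assume that $y$ has all moments and that $\E[y\,h_k(\xi)]=1$. The standard example is $y=h_k(\xi)+\text{noise}$. Put
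\[
\nu=\E[y^2],\qquad \nu_1=\E[y^2\xi^2].
\]

The network has a linear layer $W\in\R^{r\times d}$ and a second layer $V\in\R^{p\times r}$ with rows $v_j$:
\begin{equation}
F(x)=\sum_{j=1}^p\phi(W^Tv_j,x),\qquad \phi(w,x)=|w|^k\,h_k\big(\langle w,x\rangle/|w|\big).
\end{equation}
Thus neuron $j$ standardizes its preactivation $\langle v_j,Wx\rangle$, applies $h_k$, and restores the scale. Initially the $v_j$ are independent uniform unit vectors, and $W$ is an independent uniformly random matrix with orthonormal rows. Each step takes a fresh sample, descends the correlation loss $-yF(x)$, and rescales $W$:
\begin{equation}
W_{t+1}=\sqrt r\,\frac{W_t+\eta_ty_t\nabla_WF(x_t)}{\|W_t+\eta_ty_t\nabla_WF(x_t)\|_F}.
\end{equation}
The second layer is either frozen or trained at the same rate, $V_{t+1}=V_t+\eta_ty_t\nabla_VF(x_t)$.

We evaluate the network $F_t$ at step $t$ by its excess test error with the best scalar read-out:
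\[
\err_t=\min_{a\in\R}\E\big(y-aF_t(x)\big)^2-(\nu-1)\in[0,1].
\]
Here $\err=1$ is the error of the zero predictor, and $\err=0$ is the best value for a network of any size in this family. As in the experiments of \citet{boopathy}, the time to generalize is a first crossing time,
\[
t_\delta=\min\{t:\err_t\le\delta\}.
\]

\subsection{The equivalence and its critical width}
Define the critical width and the effective width by
\begin{equation}
p_c=\frac{r(r+2)\cdots(r+k-2)}{(k-1)!!},\qquad \frac1{\pb}=\frac1p+\frac1{p_c},
\end{equation}
and the units of time and learning rate by
\begin{equation}
T=\frac{r\,d^{k-1}}{\pb},\qquad \eta_*=\frac{d^{-k/2}}{1+p/p_c}.
\end{equation}

\begin{theorem}\label{main}
There is $c_k>0$, depending only on $k$, for which the following holds. Fix $\epsilon>0$ and let $d\to\infty$ with $d^\epsilon\le r\le d^{1-\epsilon}$ and $p\ge rd^\epsilon$. Suppose that either
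\begin{center}
$V$ is frozen and $p\le d^{1/\epsilon}$,\qquad or\qquad $V$ is trained and $p\le d^{c_k}$.
\end{center}
Fix a continuous schedule $\beta:[0,\infty)\to(0,\infty)$, and use deterministic steps $\eta_t=(1+o(1))\beta(t/T)\eta_*$, with the $o(1)$ uniform in $t$. Let $q$ solve
\begin{equation}\label{ode}
q'=2k(k-1)!!\,\beta\,q^{k/2}-k\beta^2(\nu q-\nu_1),\qquad q(0)=1,
\end{equation}
and let $\tau_*\in(0,\infty]$ be its blow-up time. Then, in probability:
\begin{enumerate}
\item[(i)] For every $\tau_0<\tau_*$,
\[
\max_{t\le\tau_0T}\Big|\frac dr|W_tu|^2-q(t/T)\Big|\to0\qquad\text{and}\qquad\min_{t\le\tau_0T}\err_t\to1.
\]
\item[(ii)] For every $\delta\in(0,1)$, we have $t_\delta/T\to\tau_*$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{proof}. Equation~\eqref{ode} contains none of $p$, $r$ and $d$. For $p\ll p_c$ we have $\eta_*\sim d^{-k/2}$ and $t/T\sim pt/(rd^{k-1})$. So at a common constant learning rate, the alignment curve and the onset of generalization depend on width and time only through $pt$. For $p\gg p_c$ the clock no longer depends on $p$.

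The intuition is as follows. Every neuron sends a gradient to the shared layer. The signals add coherently and grow like $p$. The noise variance is proportional to
\[
\sum_{i,j}\langle v_i,v_j\rangle^k\approx p+p^2/p_c .
\]
The squared signal-to-noise ratio is therefore proportional to $\pb$. The critical width is the point at which correlations between neurons contribute as much noise as the individual neurons do.

Two difficulties stand between this intuition and a proof. First, for $p\ll p_c$ the network is not uniformly close to its infinite-width limit. The sum $\sum_j\langle v_j,z\rangle^k$ is much larger at $z=v_1$ than at a typical unit vector, so we must show that SGD avoids such directions. Second, the test error is still $1-o(1)$ wherever \eqref{ode} applies. We must follow the process past the blow-up, into a regime where $W$ has a large singular value and the gradient noise is no longer isotropic.

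\section{Optimal learning rate, network scale and training time}

The learning rate enters \eqref{ode} linearly through the signal and quadratically through the noise. It therefore cannot be absorbed into the clock, as it can in the random subspace model. Define
\[
\beta_c=\min_{q\ge1}\frac{2(k-1)!!\,q^{k/2}}{(\nu q-\nu_1)_+},\qquad
\tau_{\rm opt}=\frac1{k\,((k-1)!!)^2}\int_1^\infty\frac{(\nu q-\nu_1)_+}{q^k}\,dq .
\]
Both numbers are positive and finite, and they depend only on $k$ and the label distribution.

\begin{corollary}\label{tune}
Assume the conditions of Theorem~\ref{main} on $r$, $p$ and $V$, and fix $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] With a constant rate $\beta\eta_*$, the ratio $t_\delta/T$ converges in probability to a finite limit if $0<\beta<\beta_c$, and to infinity if $\beta\ge\beta_c$.
\item[(b)] For any fixed $K$ and any deterministic steps $0\le\eta_t\le K\eta_*$, we have $t_\delta\ge(\tau_{\rm opt}-o(1))T$ with probability tending to one. For every $\tau>\tau_{\rm opt}$, some bounded schedule $\beta$, independent of $p$, $r$ and $d$, gives $t_\delta\le\tau T$ with probability tending to one.
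\end{enumerate}
\end{corollary}

Suppose each width is tuned separately within this class. The optimal training time is then asymptotic to
\begin{equation}
\tau_{\rm opt}\;r\,d^{k-1}\Big(\frac1p+\frac1{p_c}\Big).
\end{equation}
A narrow network reaches every accuracy $\delta$ that a wide one reaches, and below $p_c$ it needs proportionally longer to do so. Each step uses one sample, so the wide network also needs proportionally less data. In this one-pass setting, that confirms a second prediction of \citet{boopathy}.

Theorem~\ref{main} also gives a forecasting rule. For a fixed $r$ and a fixed schedule $\beta$ with $\tau_*<\infty$, the ratio of the times at widths $p_1$ and $p_0$ is asymptotic to $\pb_0/\pb_1$. One small run predicts the large run without knowledge of the label distribution.

Finally, we can choose the shape of the network under a budget on its $r(p+d)$ weights, counting the frozen ones.

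\begin{corollary}\label{count}
Let $V$ be frozen, and let $N=d^\chi$ with $1+2/k<\chi<1+k/2$. Fix a sufficiently small $\epsilon$. Among the shapes allowed in Theorem~\ref{main} with $r(p+d)\le N$, the least value of $T$ has order
\[
d^{k-1}\big/N^{(k-2)/(k+2)} ,
\]
and this order is attained with $p\asymp p_c$.
\end{corollary}

The quantity that trades against time is thus a fractional power of the parameter count. For $k=4$ it is the cube root, which is also the exponent that \citet{boopathy} use for vision networks. Our mechanism differs from their heuristic, and we do not claim that it explains their measurements. Both corollaries are proved in Appendix~\ref{cors}.

\section{Discussion}

In this model, width reduces gradient noise in a shared layer, much as a larger batch would, but without using more data. This makes scale-time equivalence exact to leading order, and it also limits the equivalence to widths below $p_c$. Widening the embedding raises that limit. With frozen $V$, $r=d^{1-\epsilon}$ and $p\ge p_c$, the time is $d^{k/2+O(\epsilon)}$, close to the correlational query bound for $y=h_k(\xi)$.

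The result has several restrictions. It uses Gaussian inputs, a single even Hermite degree, equal output weights and the correlation loss. It concerns the first time the error is small, not the behavior afterwards. The lower bound does not cover steps much larger than $\eta_*$ or steps chosen from the data. Training both layers is covered only for $p\le d^{c_k}$. Since samples are never reused, nothing here addresses multiple epochs or double descent. It is open whether the law $1+p_c/p$ describes practical architectures in which a wide block reads a narrower representation.

\appendix
\section{Proof of Theorem 1}\label{proof}

We take $V$ frozen until Section~\ref{trained}. We write $|\cdot|$ for the Euclidean (Frobenius) norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. We write $\Delta X_t=X_{t+1}-X_t$, and $\E_t$ for expectation given the initialization and the samples before step $t$. Constants $c,C$ do not depend on $d$, and ``whp'' means with probability tending to one. Put
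\[
\varpi=1+p/p_c,\qquad \gamma_t=\varpi\eta_t,\qquad \kappa=\pb^{2/k}/r,\qquad \Pi=I-uu^T .
\]
Since $\pb=p/\varpi\le p_c\le r^{k/2}$, we have, for $t=O(T)$,
\begin{equation}\label{scales}
\kappa\le1,\qquad T\ge d^2,\qquad \frac r{\pb}\le Cd^{-\epsilon},\qquad \gamma_t\le Cd^{-k/2},\qquad \gamma_t^2\,\frac{d\pb}r=\frac{\beta^2+o(1)}T .
\end{equation}

\subsection{Tensor form of the update}

Let $H_k(x)$ be the symmetric tensor with $\langle w^{\otimes k},H_k(x)\rangle=\phi(w,x)$. For symmetric $X$ we have $\E\langle X,H_k\rangle^2=|X|^2$, and our assumptions give $\E[yH_k]=u^{\otimes k}$. Set
\[
M=\varpi^{-1}\sum_jv_j^{\otimes k},\qquad\text{so that}\qquad F=\varpi\,\langle(W^T)^{\otimes k}M,H_k\rangle .
\]
We write $M[z^\ell]$ for the contraction of $\ell$ slots of $M$ with $z$.

For $U\in\R^{r\times d}$, let $\lambda(U)=(|U|^2/r)^{1-k/2}$, with $\lambda(0)=0$. Define a linear map from $\R^r$ to symmetric $(k-1)$-tensors by
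\[
A(U)b=\lambda(U)\,(U^T)^{\otimes(k-1)}M[b].
\]
For any such map $A$, define the random $r\times d$ matrix $G(A)$ by $b^TG(A)e=k\langle Ab\otimes e,H_k(x)\rangle$. It is linear in $A$, and we write $G_t$ when $x=x_t$. By homogeneity, $W_t=\sqrt r\,U_t/|U_t|$, where
\begin{equation}\label{rec}
U_0=W_0,\qquad U_{t+1}=U_t+\gamma_ty_tG_t(A(U_t)).
\end{equation}
Throughout, $z=Uu$ and $n=d|z|^2/r$. The first two moments of the update are
\begin{align}
\E[yG(A(U))]&=k\lambda(U)\,M[z^{k-1}]\,u^T,\label{mean}\\
\E(b^TG(A)e)^2&=k|Ab|^2|e|^2+k(k-1)|(Ab)[e]|^2\le k^2|Ab|^2|e|^2.\label{var}
\end{align}
The second identity follows by symmetrizing $Ab\otimes e$. For Gaussian polynomials of bounded degree with values in a Hilbert space, all $L^m$ norms are comparable \citep{janson}. With H\"older's inequality, this gives, for fixed matrices $D,E$ and all $m\ge2$,
\begin{equation}\label{mom}
\big(\E|y\,D\,G(A)E|^m\big)^{1/m}\le C_m|AD^T|\,|E|.
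\end{equation}

For a matrix $X$ with $r$ rows and a symmetric matrix $\Gamma$, define the seminorms
\[
\zeta(X)=\Big(\varpi^{-1}\sum_j|X^Tv_j|^k\Big)^{1/k},\qquad
[\Gamma]=\Big(\varpi^{-2}\sum_{i,j}(v_i^T\Gamma v_j)^k\Big)^{1/k}=\langle M,\Gamma^{\otimes k}M\rangle^{1/k}.
\]
The second is monotone on positive semidefinite matrices. Also $[XX^T]\le\zeta(X)^2$, with equality when $X$ is a vector. Since $1-\err=(\E yF)^2/\E F^2$,
\begin{equation}\label{error}
1-\err=\big(\zeta(z)^2/[UU^T]\big)^k,\qquad UU^T=zz^T+U\Pi U^T .
\end{equation}

\subsection{Properties of the second layer}

\begin{lemma}\label{V}
Fix $L$. The following hold whp, uniformly in $b$, $X$ and $z$.
\begin{enumerate}
\item[(V1)] $|M[b]|^2=(1+o(1))(\pb/r)|b|^2$. In particular $|M|^2\sim\pb$.
\item[(V2)] $\zeta(b)^2\ge(1-o(1))\kappa|b|^2$ and $\zeta(X)\le C|X|$.
\item[(V3)] On the convex set $\mathcal D_L=\{z:n\le L,\ \max_j|\langle v_j,z\rangle|\le2\log d/\sqrt d\}$,
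\[
\|M[z^{k-2}]\|\le C_L\frac{\pb}r\,d^{1-k/2},\qquad \zeta(z)^k=\pb\,d^{-k/2}\big((k-1)!!\,n^{k/2}+o(1)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use standard concentration bounds from \citet{vershynin}. Since $p/r\to\infty$, we have $\|(r/p)V^TV-I\|\to0$.

(V1) We have $\varpi^2|M[b]|^2=b^T\Sigma b$ with $\Sigma=\sum_{i,j}\langle v_i,v_j\rangle^{k-1}v_iv_j^T$. For $i\ne j$, $\E\langle v_i,v_j\rangle^k=1/p_c$. By rotation invariance,
\[
R_{ij}=\langle v_i,v_j\rangle^{k-1}v_iv_j^T-(v_iv_i^T+v_jv_j^T-I/r)/p_c
\]
has mean zero given either $v_i$ or $v_j$. Terms with different unordered index pairs are therefore orthogonal, and
\[
\E\Big|\sum_{i\ne j}R_{ij}\Big|^2\le Cp^2\,\E\langle v_1,v_2\rangle^{2k-2}\le Cp^2r^{1-k}=o(p^2/r^2).
\]
Hence, in operator norm,
\[
\Sigma=\Big(1+\frac{2(p-1)}{p_c}\Big)V^TV-\frac{p(p-1)}{rp_c}I+o(p/r)=\frac{p\varpi}r\,(I+o(1)).
\]

(V2) Jensen's inequality gives $\zeta(b)^k\ge\pb\,(|Vb|^2/p)^{k/2}$, which is the lower bound. For the upper bound, obtain $V$ by normalizing the rows of a standard Gaussian matrix. Whp all its rows have norm at least $\sqrt r/2$. By Chevet's inequality and Gaussian concentration, its $\ell^2\to\ell^k$ norm is whp at most $C(\sqrt r+p^{1/k})$. So $\|Vb\|_k^k\le C(1+pr^{-k/2})|b|^k\le C\varpi|b|^k$. Minkowski's inequality in $\ell^{k/2}$, applied to the columns of $X$, extends this to matrices.

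(V3) Let $\psi(a)=\min(|a|,2\log d)^{k-2}$. For $|b|=1$ and $|w|^2\le L$, consider
\[
\frac1p\sum_jr\langle v_j,b\rangle^2\,\psi(\sqrt r\langle v_j,w\rangle).
\]
The summands have subexponential norm $O(\log^kd)$. By Bernstein's inequality, the average is within $d^{-\epsilon/3}$ of its mean, except with probability $2\exp(-cp\,d^{-2\epsilon/3}/\log^{2k}d)$. The average is Lipschitz in $(b,w)$ with a constant polynomial in $d$, so a net of size $\exp(Cr\log d)$ suffices to make the estimate uniform. The union bound succeeds because $p\ge rd^\epsilon$. The mean is at most $C_L$. For $b$ parallel to $w$, it equals $(k-1)!!\,|w|^{k-2}+o(1)$. Now take $w=\sqrt{d/r}\,z$. The truncation has no effect when $z\in\mathcal D_L$.
\end{proof}

All conditional estimates below are made on the event of Lemma~\ref{V}.

\subsection{Perturbation bounds}

\begin{lemma}\label{lip}
Fix $L$ and $R$, on which the constants may depend.
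\begin{enumerate}
\item[(a)] If $\|U\|,\|U'\|\le L$ and $|U|^2,|U'|^2\ge r/4$, then
\[
\|A(U)\|^2\le C\frac{\pb}r,\qquad |A(U)-A(U')|^2\le C\frac{\pb}r|U-U'|^2 .
\]
\item[(b)] Let $U=B+S+zu^T$, where $\|B\|\le L$, $|B|^2\ge r/2$, $|S|^2\le1+\kappa|z|^2$ and $\zeta(z)^2\le R\pb^{1/k}$. Then $c\le\lambda(U)\le C$, and
\[
|A(U)|^2\le C\pb,\qquad |A(U)-A(B)|^2\le C\frac{\pb}r\Big(|S|^2+|z|^2+\frac{\zeta(z)^4}\kappa\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (V1), applying $X^T$ to one slot of $M$ gives a tensor of squared norm at most $2(\pb/r)|X|^2$. Applying matrices of bounded operator norm to other slots costs a constant factor. This gives the first bound, and hence $|A(U)|^2\le C\pb$. For the second, telescope over the slots and use
\begin{equation}\label{lam}
|\lambda(U)-\lambda(U')|\le C|U-U'|/\sqrt r\qquad\text{when }|U|^2,|U'|^2\ge r/4.
\end{equation}

(b) By (V2), $|z|^2\le2Rr\pb^{-1/k}=o(r)$. So $|U-B|^2=o(r)$ and $\lambda(U)\asymp1$. By \eqref{lam}, it suffices to prove both bounds for $A^0=A/\lambda$.

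Split $S=S_1+S_2$ into nonnegative multiples of $S$ with $|S_1|\le1$ and $|S_2|^2\le\kappa|z|^2$. Put $B'=B+S_1$ and $Z=S_2+zu^T$. Then $\|B'\|\le L+1$, and $\zeta(Z)\le C\zeta(z)$ by (V2). As in (a), $|A^0(B')|^2\le C\pb$ and $|A^0(B')-A^0(B)|^2\le C(\pb/r)|S|^2$.

Expand $A^0(B'+Z)-A^0(B')$ multilinearly. By H\"older's inequality, a term with $\ell\ge1$ factors $Z$ has squared norm at most
\[
C\varpi^{-2}\sum_{i,j}\langle v_i,v_j\rangle^{k-\ell}\langle Z^Tv_i,Z^Tv_j\rangle^\ell\le C|M|^{2(1-\ell/k)}\zeta(Z)^{2\ell}\le C\pb\Big(\frac{\zeta(z)^2}{\pb^{1/k}}\Big)^\ell .
\]
This is always at most $C\pb$. For $\ell\ge2$ it is at most $C\pb^{1-2/k}\zeta(z)^4=C(\pb/r)\zeta(z)^4/\kappa$. For $\ell=1$, the argument of (a) gives the bound $C(\pb/r)|Z|^2$.
\end{proof}

\begin{lemma}\label{gron}
Let $X_t$ be adapted with values in a Hilbert space and $X_0=0$. Let $\theta\le LT$ be a stopping time, and let $m\ge2$ and $a>0$. Suppose that for $t<\theta$,
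\[
|\E_t\Delta X_t|\le\frac LT(|X_t|+a),\qquad (\E_t|\Delta X_t|^m)^{1/m}\le\frac L{\sqrt T}(|X_t|+a).
\]
Then $\E\max_{t\le\theta}|X_t|^m\le C_{L,m}\,a^m$.
\end{lemma}

\begin{proof}
Put $f_t=(\E\max_{i\le t\wedge\theta}|X_i|^m)^{2/m}$. Apply Cauchy--Schwarz to the drift, the Burkholder--Davis--Gundy inequality to the martingale part, and then Minkowski's inequality. This gives $f_t\le(C/T)\sum_{i<t}(f_i+a^2)$, and Gronwall's inequality finishes the proof.
\end{proof}

\subsection{The signal-free dynamics}

We compare $U$ with a process that has no component along $u$:
\[
B_0=U_0\Pi,\qquad B_{t+1}=B_t+\gamma_ty_tG_t(A(B_t))\Pi .
\]
Put $S_t=U_t\Pi-B_t$, so that $U_t=B_t+S_t+z_tu^T$. Then $S_0=0$ and, by \eqref{mean},
\begin{equation}\label{S}
\Delta S_t=\gamma_ty_tG_t\big(A(U_t)-A(B_t)\big)\Pi,\qquad \E_t\Delta S_t=0 .
\end{equation}
Let $s(\tau)=\exp(k\nu\int_0^\tau\beta^2)$ and $e_t=\|B_tB_t^T-s(t/T)I\|$.

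\begin{lemma}\label{null}
For every fixed $\tau_1$, $\max_{t\le\tau_1T}e_t\to0$ in probability.
\end{lemma}

\begin{proof}
We have $e_0=|z_0|^2\to0$. Stop when $e_t>1/2$. Write $A=A(B_t)$ and $G=G_t(A)\Pi$. Then
\[
\Delta(BB^T)=X_t+\gamma^2y^2GG^T,\qquad X_t=\gamma y(GB^T+BG^T),\qquad \E_tX_t=0 .
\]
Since $Bu=0$, the matrix $G$ depends on the new sample only through $\Pi x$, which is independent of $y$. Summing \eqref{var} over a basis of $u^\perp$ gives $\E_t[y^2GG^T]=k\nu(d+k-2)A^TA$. The eigenvalues of $BB^T$ lie within $e_t$ of $s\ge1$, so (V1) gives
\begin{equation}\label{AA}
A^TA=\frac{\pb}r\big(sI+O(e_t)+o(1)\big)
\end{equation}
in operator norm. By \eqref{scales}, the drift of $BB^T$ is $T^{-1}(k\nu\beta^2sI+O(e_t)+o(1))$. By Gronwall's inequality, it remains to show that the two martingale parts are uniformly $o(1)$.

By \eqref{mom}, $\E_t|\gamma^2y^2GG^T|^2\le C(r/T)^2$. The corresponding martingale has total variance at most $Cr^2/T\to0$, and Doob's inequality applies.

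For $\sum X_t$ we use the noncommutative Burkholder inequality \citep{junge}. For symmetric matrix martingale differences and the Schatten norm $\|\cdot\|_m$ with $m\ge2$, it states
\[
\E\Big\|\sum X_t\Big\|_m^m\le C_m\Big(\E\Big\|\Big(\sum\E_tX_t^2\Big)^{1/2}\Big\|_m^m+\sum\E\|X_t\|_m^m\Big).
\]
For a unit vector $b$, \eqref{mom} gives
\[
\E_t|X_tb|^2\le C\gamma^2\big(|A|^2|B^Tb|^2+|Ab|^2|B|^2\big)\le C\gamma^2\pb\le\frac{Cr}{dT}.
\]
It also gives $(\E_t|X_t|^m)^{2/m}\le C_mr^2/(dT)$. The right side of the Burkholder inequality is thus at most
\[
C_m\Big(r(r/d)^{m/2}+T\big(r^2/(dT)\big)^{m/2}\Big)\le C_m\big(d^{1-\epsilon m/2}+d^{2-m/2}\big).
\]
This tends to zero for a large fixed $m$. Doob's inequality makes the bound uniform in time.
\end{proof}

\subsection{The plateau: proof of (i)}\label{plateau}

Let $U^{(i)}$ follow \eqref{rec} with the same start and samples, but with $M$ replaced by $M-\varpi^{-1}v_i^{\otimes k}$. This process is independent of $v_i$. We compare it with $U$ in the Hilbert norm
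\[
|X|_*^2=|X\Pi|^2+d\,|Xu|^2 .
\]
Put $L=1+\max_{[0,\tau_0]}sq$. Let $\theta$ be the first time, capped at $\lfloor\tau_0T\rfloor$, at which one of the following fails:
\begin{equation}\label{good}
e_t\le\tfrac12,\quad |S_t|\le1,\quad n_t\le L,\quad \max_i|U_t-U_t^{(i)}|_*\le1,\quad \max_j|\langle v_j,z_t\rangle|\le\frac{\log d}{\sqrt d}.
\end{equation}
Before $\theta$, Lemma~\ref{lip}(a) applies to $B$, $U$ and all $U^{(i)}$, and the vectors $z$ and $z^{(i)}=U^{(i)}u$ lie in $\mathcal D_{2L}$. We show that whp all five conditions still hold at $\theta$. Lemma~\ref{null} handles the first.

\paragraph{The remainder $S$.}
We have $|U-B|\le|S|+\sqrt{Lr/d}$. By \eqref{S}, \eqref{mom} and Lemma~\ref{lip}(a), Lemma~\ref{gron} applies to $S$ with $a=\sqrt{r/d}$. So $\max_{t\le\theta}|S_t|\to0$.

\paragraph{The overlap.}
We have $\Delta n=(d/r)(2\langle z,\Delta z\rangle+|\Delta z|^2)$. By \eqref{mean} and (V3),
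\[
\frac{2d}r\,\E_t\langle z,\Delta z\rangle=\frac{2d}r\,k\gamma\lambda\,\zeta(z)^k=\frac1T\Big(2k(k-1)!!\,\beta s^{1-k/2}n^{k/2}+O(e_t)+o(1)\Big).
\]
Since $Bu=0$, we have $b^TG(A(B))u=\sqrt k\,\xi\,\langle A(B)b,H_{k-1}(x)\rangle$, and the last factor depends only on $\Pi x$. Hence $\E_t|yG(A(B))u|^2=k\nu_1|A(B)|^2$. Also $|A(U)-A(B)|^2\le C\pb/r=o(\pb)$. With \eqref{mom} and \eqref{AA}, this gives
\[
\frac dr\,\E_t|\Delta z|^2=\frac1T\big(k\nu_1\beta^2s+O(e_t)+o(1)\big).
\]
By \eqref{mom}, the conditional variance of $\Delta n$ is at most
\[
C(d/r)^2\big(\gamma^2|A(U)z|^2+\gamma^4|A(U)|^4\big)\le\frac C{rT}+\frac C{T^2},
\]
so the martingale part of $n$ is uniformly $o(1)$. Finally, $n_0\to1$. By \eqref{ode}, the function $f=sq$ solves
\[
f'=2k(k-1)!!\,\beta s^{1-k/2}f^{k/2}+k\nu_1\beta^2s,\qquad f(0)=1 .
\]
Gronwall's inequality gives $\max_{t\le\theta}|n_t-(sq)(t/T)|\to0$.

\paragraph{Removing one neuron.}
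Let $X=U-U^{(i)}$ and $a=\sqrt{r/\pb}$. Removing neuron $i$ changes the map $A$ at $U^{(i)}$ by at most $C=C\sqrt{\pb/r}\,a$ in Frobenius norm. Lemma~\ref{lip}(a), \eqref{mom} and \eqref{scales} then give
\begin{equation}\label{loo1}
(\E_t|\Delta X|_*^m)^{1/m}\le C_m\gamma\sqrt{d\pb/r}\,(|X|_*+a)\le\frac{C_m}{\sqrt T}(|X|_*+a).
\end{equation}
By \eqref{mean}, the drift of $X$ is confined to the column $Xu$, and
\[
|\E_t\Delta X|_*\le C\gamma\sqrt d\,\Big(|\lambda(U)-\lambda(U^{(i)})|\,|M[z^{k-1}]|+|M[z^{k-1}]-M[(z^{(i)})^{k-1}]|+|\langle v_i,z^{(i)}\rangle|^{k-1}\Big).
\]
By (V3), the map $z\mapsto\gamma M[z^{k-1}]$ is $(C/T)$-Lipschitz on $\mathcal D_{2L}$, and it vanishes at $0$. Using \eqref{lam} and $\sqrt d\,|z|\le\sqrt{Lr}$, the first two terms contribute at most $C|X|_*/T$. The third contributes at most $Cd^{1-k}\log^{k-1}d=Ca^2T^{-1}\log^{k-1}d\le Ca/T$. Thus
\begin{equation}\label{loo2}
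|\E_t\Delta X|_*\le\frac CT(|X|_*+a).
\end{equation}
By Lemma~\ref{gron} and a union bound over $i$, the fourth condition in \eqref{good} fails at $\theta$ with probability at most $C_mp\,a^m$. This tends to zero for a large fixed $m$.

\paragraph{No neuron dominates.}
The unstopped vector $z_t^{(i)}$ is independent of $v_i$. Concentration on the sphere and a union bound over polynomially many pairs $(i,t)$ show that whp
\[
|\langle v_i,z_t^{(i)}\rangle|\le(\log d)^{2/3}|z_t^{(i)}|/\sqrt r\qquad\text{for all }i\text{ and }t\le\tau_0T .
\]
The third and fourth conditions hold at $\theta$, so $|\langle v_i,z_\theta\rangle|\le C(\log d)^{2/3}/\sqrt d$. This is the fifth condition.

\paragraph{Conclusion.}
Whp $\theta=\lfloor\tau_0T\rfloor$. Since $|U_t|^2/r=s+o(1)$, we get $(d/r)|W_tu|^2=q+o(1)$ uniformly. Moreover $UU^T\succeq cI$, so $[UU^T]\ge c\pb^{1/k}$, while $\zeta(z)^2\le C\pb^{2/k}/d$ by (V3). By \eqref{error}, $1-\err_t\le C\pb/d^k\to0$. This proves (i).

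\subsection{The escape: proof of (ii)}\label{escape}

Part (i) gives the lower bound on $t_\delta$, and it settles the case $\tau_*=\infty$. Suppose $\tau_*<\infty$. The solution $q$ stays positive, so $q\to+\infty$ at $\tau_*$. The argument below does not use (V3).

\paragraph{A sufficient condition for small error.}
Suppose $t\le(\tau_*+1)T$ and $e_t\le1/2$. Then $U\Pi U^T\preceq CI+2SS^T$. By \eqref{error}, (V1) and (V2),
\[
(1-\err_t)^{-1/k}\le1+C\,\frac{\pb^{1/k}+|S_t|^2}{\zeta(z_t)^2}.
\]
Since $\kappa|z|^2\le2\zeta(z)^2$, we can fix a large $R$ and a small $\rho\in(0,1)$ such that $\err_t\le\delta$ whenever, in addition,
\[
\zeta(z_t)^2\ge R\pb^{1/k}\qquad\text{and}\qquad|S_t|^2\le\rho(1+\kappa|z_t|^2).
\]

Let $Q$ be large. Constants from now on may depend on $R$ and $\rho$, but not on $Q$. Choose $\tau_0<\tau_*$ with $q(\tau_0)=Q$, and put $t_0=\lfloor\tau_0T\rfloor$. By Section~\ref{plateau}, whp $n_{t_0}\ge Q/2$ and $|S_{t_0}|^2\le\rho/4$. We work on this event. Define
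\[
\omega_t=\frac{\langle z_t,\Delta z_t\rangle}{|z_t|^2},\qquad \mu_t=\E_t\omega_t=\frac{k\gamma_t\lambda(U_t)\zeta(z_t)^k}{|z_t|^2}.
\]
Let $\theta$ now be the first $t\ge t_0$, capped at $\lfloor(\tau_*+1)T\rfloor$, at which $\zeta(z_t)^2\ge R\pb^{1/k}$ or one of the following fails:
\begin{enumerate}
\item[(A)] $e_t\le1/2$;
\item[(B)] $\log|z_t|\ge\log|z_{t'}|+\sum_{t'\le i<t}\mu_i-1/2$ for all $t_0\le t'\le t$;
\item[(C)] $|S_t|^2\le\rho(1+\kappa|z_t|^2)$.
\end{enumerate}

\paragraph{The escape is short.}
Let $t_0\le t<\theta$ and $\Lambda_t=\sum_{t_0\le i<t}\mu_i$. Lemma~\ref{lip}(b) applies, and (B) gives $n_t\ge(Q/6)e^{2\Lambda_t}\ge1$. By \eqref{mom},
\begin{equation}\label{om}
\mu_t^2\le\E_t\omega_t^2\le\frac{C\gamma_t^2\pb}{|z_t|^2}\le\frac C{TQ}.
\end{equation}
By (V2), $\zeta(z_t)^2\ge\kappa|z_t|^2/2\ge\kappa r/(2d)$. We apply this to the factor $\zeta^{k-4}$ in $\mu_t$. Using $\gamma_t\ge cd^{-k/2}$ and $T^{-1}=(\kappa r)^{k/2}/(rd^{k-1})$, we obtain
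\begin{equation}\label{mu}
\mu_t\ge\frac cT\cdot\frac dr\cdot\frac{\zeta(z_t)^4}{\kappa^2|z_t|^2}\ge\frac{c\,n_t}T .
\end{equation}
Since $\mu_t\le1/2$,
\[
e^{-2\Lambda_t}-e^{-2\Lambda_{t+1}}\ge e^{-2\Lambda_t}\mu_t\ge cQ/T .
\]
Summing gives $\theta-t_0\le CT/Q$, so the cap is not reached when $Q$ is large. Also $n_t\le d$ before $\theta$, so $\Lambda_\theta\le C\log d$.

\paragraph{Conditions (A) and (B) hold at $\theta$.}
Lemma~\ref{null} gives (A) whp. By \eqref{om} and the inequalities of Markov and Doob, with probability at least $1-C/Q$,
\[
\sum_{t_0\le i<\theta}\omega_i^2\le\frac18\qquad\text{and}\qquad\max_{t\le\theta}\Big|\sum_{t_0\le i<t}(\omega_i-\mu_i)\Big|\le\frac18 .
\]
On this event each $|\omega_i|\le1/2$, so $\log(|z_{i+1}|/|z_i|)\ge\log(1+\omega_i)\ge\omega_i-\omega_i^2$. Summing proves (B) at $\theta$.

\paragraph{Condition (C) holds at $\theta$.}
By \eqref{S}, \eqref{mom}, Lemma~\ref{lip}(b) and then \eqref{mu},
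\[
\E_t|\Delta S_t|^2\le\frac CT\Big(|S_t|^2+|z_t|^2+\frac{\zeta(z_t)^4}\kappa\Big)\le C\Big(\frac1T+\frac rd\,\mu_t\Big)(1+\kappa|z_t|^2).
\]
Let $\sigma_t=(1+\kappa\max_{t_0\le i\le t}|z_i|^2)^{1/2}$, and consider the martingale $Y_t=\sum_{t_0\le i<t\wedge\theta}\Delta S_i/\sigma_i$. The bounds on $\theta-t_0$ and $\Lambda_\theta$ give
\[
\E|Y_\theta|^2\le C/Q+C(r/d)\log d .
\]
So $\max_t|Y_t|\le\sqrt\rho/8$ with probability at least $1-C/Q-o(1)$. Since $\sigma_t$ is nondecreasing, summation by parts gives $|S_\theta-S_{t_0}|\le2\sigma_\theta\max_t|Y_t|$. By (B), $\sigma_\theta^2\le e\,(1+\kappa|z_\theta|^2)$. As $1/2+\sqrt e/4<1$, condition (C) follows.

\paragraph{Conclusion.}
With probability at least $1-C/Q-o(1)$, the process stops because $\zeta(z_\theta)^2\ge R\pb^{1/k}$, and (A) and (C) hold at that time. Then $t_\delta\le\theta\le(\tau_*+C/Q)T$. Letting $Q\to\infty$ proves (ii) for frozen $V$.

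\subsection{Training the second layer}\label{trained}

Now let $V$ be trained, with $p\le d^{c_k}$. We write $P$ for any power of $p$ whose exponent depends only on $k$. Such a power absorbs constants, $r$, $\varpi$ and $\log d$. We choose $c_k$ last, so that each of the finitely many powers below is at most $d^{1/10}$. Note that $d^{k-1}/P\le T\le d^{k-1}$.

Recursion \eqref{rec} still holds, with $M$ built from $V_t$. With $\Phi(V,z)=\sum_j\langle v_j,z\rangle^k$, homogeneity gives
\begin{equation}\label{drifts}
\E_t\Delta z=\eta_t\lambda\nabla_z\Phi,\qquad \E_t\Delta V=\eta_t\lambda\frac r{|U|^2}\nabla_V\Phi,\qquad \E_t\Delta U\Pi=0 .
\end{equation}
We have $\nabla_v\phi(U^Tv,x)=U\nabla_w\phi(U^Tv,x)$, whose $L^2$ norm is at most $k|U||U^Tv|^{k-1}$ by \eqref{var}. So, while $r/4\le|U|^2\le P$ and $|V|\le P$,
\begin{equation}\label{crude}
\E_t\big(|\Delta z|^2+|\Delta V|^2\big)\le Pd^{-k},\qquad \E_t|\Delta U\Pi|^2\le Pd^{1-k}.
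\end{equation}

Let $\alpha=p^{-K}$. In the next two paragraphs we also stop when $|V_t-V_0|>\alpha$. The powers $P$ in those paragraphs do not depend on $K$, and we choose $K=K(k)$ so that $P\alpha\to0$ for each of them. Before this stop, $M$ is within $P\alpha$ of its initial value, and (V1) and (V2) hold for $V_t$. By \eqref{crude}, the martingale part of $V$ has total variance at most $P/d=o(\alpha^2)$ over $O(T)$ steps.

\paragraph{The plateau.}
Let $X$ be the difference between the trained and frozen versions of $U$, run on the same samples. Stop also when \eqref{good} fails for the frozen run or when $|X|_*>1$. Changing $M$ by $P\alpha$ changes an increment by at most $P\alpha/\sqrt T$ in $L^2$, and its mean by at most $P\alpha/T$, both in the norm $|\cdot|_*$. Hence \eqref{loo1} with $m=2$ and \eqref{loo2} hold with $a=P\alpha$, and Lemma~\ref{gron} gives $\max_t|X_t|_*\to0$. The drift of $V$ is at most $Pd^{-k/2}|z|^k\le Pd^{-k}$ per step, or $P/d$ in total. So whp no stop occurs before $\tau_0T$, and $|V_t-V_0|=o(\alpha)$. The conclusions about $n_t$, $S_t$ and $|U_t|$ carry over. Since $\zeta(z)^2\le Cr/d$, equation \eqref{error} again gives $\err_t\to1$. This proves (i).

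\paragraph{Growth until $|z|\ge\alpha$.}
Repeat Section~\ref{escape}, with $\zeta$ computed from $V_t$ and with the target $\zeta^2\ge R\pb^{1/k}$ replaced by $|z|\ge\alpha$. The process $B$ is still built from $V_0$. This adds $P\alpha^2/T$ to the bound on $\E_t|\Delta S_t|^2$, which contributes $o(1)$ in total. By (V2), the drift of $V$ is at most $Pd^{-k/2}|z_t|^k\le P\mu_t|z_t|^2$ per step. It sums to at most $P\alpha^2=o(\alpha)$, so whp the stop on $V$ does not occur. By \eqref{crude}, whp every increment of $z$ is $o(1)$.

Thus, with probability at least $1-C/Q-o(1)$, we reach a time $\theta\le(\tau_*+C/Q)T$ at which
\[
\alpha\le|z|\le1,\quad \Phi\ge r^{-k/2}|z|^k,\quad |V|^2\le p+1,\quad \|U\Pi\|\le C,\quad |U\Pi|^2\ge r/3 .
\]

\paragraph{The last stage.}
From $\theta$, run until the process leaves the region
\[
\alpha^2/2\le|z|^2\le p^3,\qquad \Phi\ge\tfrac12r^{-k/2}|z|^k,\qquad |V|^2\le2p,\qquad |U\Pi-U_\theta\Pi|\le1 .
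\]
Consider three functions of $(V,z)$:
\[
f_1=|z|^2,\qquad f_2=\Phi/|z|^k,\qquad f_3=r\log(r/4+|z|^2)-|V|^2 .
\]
Euler's identity gives $\langle z,\nabla_z\Phi\rangle=\langle V,\nabla_V\Phi\rangle=k\Phi$. Inside the region, the derivatives of $f_1,f_2,f_3$ along the drift \eqref{drifts} are therefore
\begin{gather*}
2k\eta_t\lambda\Phi\ge d^{-k/2}/P,\\
\frac{\eta_t\lambda}{|z|^k}\Big(|\nabla_z\Phi|^2-\frac{k^2\Phi^2}{|z|^2}+\frac r{|U|^2}|\nabla_V\Phi|^2\Big)\ge0,\\
2k\eta_t\lambda\Phi\Big(\frac r{r/4+|z|^2}-\frac r{|U|^2}\Big)\ge0 .
\end{gather*}
The second inequality is Cauchy--Schwarz, and the third uses $|U\Pi|^2\ge r/4$.

Allow $Pd^{k/2}=o(T)$ steps, with $P$ large enough that the first drift would sum to $2p^3$. By \eqref{crude}, whp the squared increments of $(V,z)$ sum to at most $1/d$. Within distance $d^{-1/2}$ of the region, the first two derivatives of each $f_i$ are bounded by $P$. So the second-order Taylor remainders sum to at most $P/d$. The first-order martingale terms, and the martingale $U\Pi$, have total variance at most $P/d$. Whp all these errors are uniformly at most $d^{-1/3}$, which is $o(1/P)$.

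The process therefore leaves the region within the allowed steps. It cannot leave through the bound on $U\Pi$, or through the lower bounds on $f_1$ and $f_2$. It cannot leave through the bound on $V$, because $f_3$ gives $|V|^2\le p+Cr\log p<2p$. So it leaves with $|z|^2>p^3$. At that time \eqref{error} gives
\[
(1-\err)^{-1/k}\le1+\frac{\zeta(U\Pi)^2}{\zeta(z)^2}\le1+\frac{C|V|^2}{\Phi^{2/k}}\le1+\frac{Cpr}{p^3}\to1 .
\]
Letting $Q\to\infty$ proves (ii) and completes the proof of Theorem~\ref{main}.\qed

\section{Proofs of the Corollaries}\label{cors}

\paragraph{Corollary~\ref{tune}.}
Write $a_k=(k-1)!!$.

(a) If $\beta<\beta_c$, the right side of \eqref{ode} is at least $cq^{k/2}$ for $q\ge1$, so $q$ blows up. If $\beta\ge\beta_c$, the right side is nonpositive at some $q_1\ge1$, and $q$ never exceeds $q_1$. Now apply Theorem~\ref{main}(ii).

(b) Let
\[
\Theta(q)=\frac1{ka_k^2}\int_1^q\frac{(\nu w-\nu_1)_+}{w^k}\,dw .
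\]
When $\nu q>\nu_1$, maximizing \eqref{ode} over $\beta$ gives $q'\le ka_k^2q^k/(\nu q-\nu_1)$. Hence $\Theta(q(\tau))\le\tau$ for every schedule. Since $\Theta(\infty)=\tau_{\rm opt}$, the solution is bounded on $[0,\tau_0]$, uniformly over schedules, whenever $\tau_0<\tau_{\rm opt}$.

Given the steps $\eta_t$, let $\beta$ equal $\eta_t/\eta_*$ on $[t/T,(t+1)/T)$. The estimates in the proof of Theorem~\ref{main}(i) use only upper bounds on $\beta$ and $q$. Continuity of $\beta$ served only to compare sums with integrals, and for this step function that comparison has error $O(1/T)$. So $\min_{t\le\tau_0T}\err_t\to1$, which is the lower bound.

For the upper bound, solve \eqref{ode} with the feedback
\[
\beta=\min\Big\{K,\ \frac{a_kq^{k/2}}{(\nu q-\nu_1)_+}\Big\}.
\]
Then $q'\ge ka_k\beta q^{k/2}\ge cq^{k/2}$, so $q$ blows up. The feedback equals $K$ for large $q$. Extending it by $K$ after the blow-up gives a deterministic, continuous, positive and bounded schedule. As $K\to\infty$, the value of $1/q'$ at each level $q$ decreases to $\Theta'(q)$. The blow-up time $\int_1^\infty dq/q'$ therefore decreases to $\tau_{\rm opt}$.\qed

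\paragraph{Corollary~\ref{count}.}
Since $p\le N/r$ and $p_c\le r^{k/2}$,
\[
\frac T{d^{k-1}}=\frac rp+\frac r{p_c}\ge\max\Big\{\frac{r^2}N,\ r^{1-k/2}\Big\}\ge N^{-(k-2)/(k+2)} .
\]
Take $r=\lfloor(N/2)^{2/(k+2)}\rfloor$ and $p=r^{k/2}$. The lower bound on $\chi$ gives $p\ge d$ for large $d$, so $r(p+d)\le N$. The two bounds on $\chi$ make this shape admissible for small $\epsilon$. It attains the displayed bound up to a constant factor.\qed

\end{document}
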